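# The Optimal Trade-off Between Samples and Memory in One-Pass Structured Learning

Claude

*Autonomous unpublished manuscript*

## 1. Multi-Sample Updates With Replay

This section constructs a one-pass training algorithm for structured SVMs, which Theorem 2.1 shows to be optimal. Suppose that $n$ i.i.d. examples arrive in a stream, that inference may return $L$ labels in total, and that at most $M$ examples can be held at once. For $LM\le n^2$, the best possible worst-case expected training error is, up to constant factors,

$$\frac{G^2}{\lambda}\max\left\{\frac1L,\ \frac{1}{n^{1/2}(LM)^{1/4}}\right\}. \tag{1}$$

Here $G$ bounds the feature vectors and $\lambda$ is the regularization constant. The lower bound uses high-dimensional problems with exponentially many labels. It covers every learner that reaches its examples through max, $K$-best or Gibbs inference.

The question comes from [1], which introduces multi-sample updates and separately asserts that one pass drives the training error down as fast as the generalization error. By Eq. 1 the two topics are linked: training error $O(G^2/(\lambda n))$ is attainable exactly when $L=\Omega(n)$ and $LM=\Omega(n^2)$.

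### 1.1. Notation and Review

We follow [1], except that objectives are averaged and $L$ counts labels. An example $Z=(X,Y)$ has a finite set of candidate labels. A label $Y'$ has a vector $v=\Psi(X,Y')-\Psi(X,Y)$ with $\|v\|\le G$. It also has a bounded loss $\Delta(Y',Y)\ge0$, with $\Delta(Y,Y)=0$.

The *score* of a label at $w$ is $\langle w,v\rangle+\Delta$, and $\ell(w;Z)$ is the largest score. Thus $\ell$ is nonnegative, convex and $G$-Lipschitz, and the vector of a highest-scoring label is a subgradient. For i.i.d. $Z_1,\dots,Z_n$, put

$$F_n(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{t=1}^n\ell(w;Z_t),\qquad F(w)=\mathbb E F_n(w),\qquad F^*=\min_w F(w). \tag{2}$$

The *training error* of $w$ is $F_n(w)-\min F_n$.

An **$(L,M)$-learner** receives the examples in order and holds at most $M$ of them at a time, including the newest. A discarded example never returns. The learner accesses a held example only by choosing any $w$ and making one of three calls:

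- A **max** call returns a highest-scoring label.
- A **$K$-best** call returns the $K$ highest-scoring labels.
- A **Gibbs** call returns independent labels drawn with probability proportional to $\exp(\theta\cdot\text{score})$, for any chosen $\theta\ge0$.

Ties are broken in a fixed order. Each label comes with its vector and its loss, and at most $L$ labels are returned over the whole run. The learner may randomize, compute without limit, store every returned vector, and output any $\hat w$. We write

$$\kappa=n^{1/2}(LM)^{1/4},\qquad \varepsilon=\max\{1/L,\ 1/\kappa,\ 1/n\}. \tag{3}$$

### 1.2. A Stable, Approximate Multi-Sample Update Algorithm

Maximizing the dual over the variables of one new example, as in [1], is equivalent to a problem of the form

$$\min_w\ h(w)+\frac\sigma2\|w-c\|^2, \tag{4}$$

where $h$ is convex and $G$-Lipschitz. Algorithm 1 solves it approximately. It uses the swap move of [1], with a fresh sample for each move and the step sizes of [2].

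**Algorithm 1** MultiSampleUpdate$(h,c,\sigma)$

1. Set $u\leftarrow0$ and $x_1\leftarrow c$.
2. For $k=1,\dots,K$, obtain $g_k\in\partial h(x_k)$, then set $u\leftarrow\frac{k-1}{k+1}u+\frac2{k+1}g_k$ and $x_{k+1}\leftarrow c-u/\sigma$.
3. Return $x_{K+1}$.

Algorithm 2 is online dual ascent with regularizer $\frac\Lambda2\|w-c\|^2$ and weight $t$ on the $t$-th loss. Let $A_t=t(t+1)/2$.

**Algorithm 2** DualAscent$(h_1,\dots,h_q;\,c,\Lambda)$

1. Set $w^0\leftarrow c$.
2. For $t=1,\dots,q$, set $w^t\leftarrow$ MultiSampleUpdate$\big(h_t,\ c+\frac{t-1}{t+1}(w^{t-1}-c),\ \frac{\Lambda(t+1)}2\big)$.
3. Return $\bar w=A_q^{-1}\sum_t t\,w^t$.

The *exact run* of Algorithm 2 solves Eq. 4 exactly in Line 2. It appears only in the analysis. It depends weakly on each example, so its training and test errors are close. Extra samples help by keeping the computed run near the exact one.

### 1.3. An Optimal One-Pass Algorithm For Bounded Memory

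Algorithm 2 therefore ends near a point that fits the training set. Algorithm 3 searches that neighborhood using fresh examples together with a stored random sample of old ones. It repeats the search at shrinking scales, following the localization idea of [3].

If $\varepsilon>1/4$, output $0$. Otherwise let $r=2^J$ be the largest power of two not exceeding $1/(4\varepsilon)$. Let $K=\lfloor L/(4r)\rfloor$, and let $M'$ be the largest power of two not exceeding $\min(M,r)$. For $j=0,\dots,J$, put

$$q_j=r2^{-j},\qquad p_j=q_0+\dots+q_{j-1},\qquad \phi_j=p_j/n.$$

Set $\Lambda_0=\lambda$ and $m_0=0$. For $j\ge1$, set $\Lambda_j=4^jK\lambda$ and $m_j=\lfloor M'2^{-j}\rfloor$.

**Algorithm 3** OnePassWithReplay

1. For each $j$, draw $m_j$ independent uniform *replay indices* from $\{1,\dots,p_j\}$. Keep the corresponding examples when they arrive.
2. Set $\bar w_{-1}\leftarrow0$. For each phase $j=0,\dots,J$:
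   - Let $h_t=(1-\phi_j)\,\ell(\cdot\,;Z_{p_j+t})$ for $t=1,\dots,q_j$.
   - If $m_j>0$, split the $q_j$ steps into $m_j$ equal blocks, one for each replay index $I$ of this phase. Add $\phi_j\,\ell(\cdot\,;Z_I)$ to every $h_t$ in the block of $I$.
   - Set $\bar w_j\leftarrow$ DualAscent$\big(h_1,\dots,h_{q_j};\,(1-\lambda/\Lambda_j)\bar w_{j-1},\ \Lambda_j\big)$.
3. Return $\hat w=\bar w_J$.

The algorithm reads $2r-1\le n/2$ examples and makes at most $4rK\le L$ max calls. It keeps at most $\sum_jm_j\le M-1$ examples besides the newest, so it is an $(L,M)$-learner. It stores only $O(1)$ weight vectors.

## 2. Bounds For One-Pass Structured Learning

With random access to all examples, $L$ max calls give training error $O(G^2/(\lambda L))$ [2, 4]. The following theorem determines how much of this survives in a stream.

**Theorem 2.1** *There are absolute constants $C_0,c_0>0$ such that the following hold for all positive integers $n,L,M$ and all $\lambda,G>0$, with $\varepsilon$ as in Eq. 3.*

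1. **Empirical Error:** *For every distribution of examples, Algorithm 3 satisfies*
$$\mathbb E\big[F_n(\hat w)-\min F_n\big]\le C_0\,\varepsilon\,G^2/\lambda.$$
2. **Generalization Error:** *The same output satisfies $\mathbb EF(\hat w)-F^*\le C_0\,\varepsilon\,G^2/\lambda$.*
3. **Optimality:** *Suppose $LM\le n^2$. For every $(L,M)$-learner there is a distribution on which*
$$\mathbb E\big[F_n(\hat w)-\min F_n\big]\ge c_0\,\varepsilon\,G^2/\lambda.$$
*The dimension and the logarithm of the number of labels are polynomial in $n$.*

The closest earlier work is by Koren, Livni, Mansour and Sherman [5], who discovered that one-pass SGD can underfit its training set. Their lower bounds concern SGD itself. For our objective with $L=n$ and $M=1$, the best published upper bound that I know is $\tilde O(G^2/(\lambda\sqrt n))$ [6]. Generalized linear losses behave better [7]. With random access, $K$-best oracles have been used to accelerate training through smoothing [8].

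One consequence is that the one-pass case of [1, Theorem 2.1(3)] is false. With $K$ labels per example from the calls above, that algorithm is an $(nK,1)$-learner. Its stated rate $O(\log n/n)$ therefore requires $K=\Omega(n/\log^4n)$. Our instances meet the assumptions of [1], with $\lambda=1$, $\|\Psi\|\le3$ and $\Delta\le1$. The faulty step there applies Jensen's inequality to iterates evaluated on different examples.

Another consequence is that multi-sample updates improve the best known rate at no extra cost. For $L=n$ and $M=1$, spending about $n^{1/4}$ labels on each of about $n^{3/4}$ examples gives the optimal rate $n^{-3/4}$. Stored examples and sampled labels are then interchangeable in the second term of Eq. 1. A cache of returned labels cannot replace either, since the model already allows an unlimited one.

The budget $L$ is a total, and we do not determine the optimal rate under a separate cap for each example. The lower bound also does not cover samplers that inspect the vectors of labels they do not return. Constants have not been optimized.

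**Proof** If $\varepsilon>1/4$, parts 1 and 2 hold because both errors at $w=0$ are at most $G^2/(2\lambda)$. Otherwise put $E=G^2/(\lambda r)\le8\varepsilon G^2/\lambda$. Let $\tilde w_j$ be the output of the exact run in phase $j$, with the same losses and center as the computed run. Lemma 2.3(a) gives

$$\|\bar w_j-\tilde w_j\|^2\le\frac{256G^2}{\Lambda_j^2q_jK}. \tag{5}$$

It also shows, by induction on $j$, that both points have norm at most $G/\lambda$.

Lemma 2.4 with $y=\arg\min F$ gives $\mathbb EF_n(\tilde w_0)\le F^*+24E$. For $j\ge1$, apply it with $y=\tilde w_{j-1}$. Using Eq. 5, $\phi_j\le2r/n$ and $\max(m_j,1)\ge M'2^{-j}$,

$$\mathbb EF_n(\tilde w_j)-\mathbb EF_n(\tilde w_{j-1})\le2^{-j}E\left(1024+24+\frac{96\,r^3}{n^2KM'}\right).$$

The ratio $r^3/(n^2KM')$ is at most $1$. If $M>r$, this holds because $M'=r\le n$. If $M\le r$, then $K\ge L/(8r)$ and $M'\ge M/2$ bound it by $16r^4/\kappa^4\le1$.

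The function $F_n$ is $2G$-Lipschitz on the ball of radius $G/\lambda$, and $\Lambda_J\ge r\lambda$. So Eq. 5 gives $F_n(\hat w)\le F_n(\tilde w_J)+32E$. Summing,

$$\mathbb EF_n(\hat w)\le F^*+1200E. \tag{6}$$

Lemma 2.5 now gives part 1.

The output depends only on the first $p=2r-1\le n/2$ examples, so

$$\mathbb EF_n(\hat w)=\tfrac pn\,\mathbb EF_p(\hat w)+\big(1-\tfrac pn\big)\mathbb EF(\hat w).$$

Part 2 follows from Eq. 6 and Lemma 2.5 applied to $F_p$.

For part 3, multiplying all vectors by $s$ and all losses by $s^2/\lambda$ turns an instance with regularization constant $1$ into one with constant $\lambda$. This multiplies errors by $s^2/\lambda$, so we may take $\lambda=1$ and $G=3$. The hypothesis says that $\kappa\le n$. If $\kappa>10^{-10}L$, then $\varepsilon\le10^{10}/L$ and Lemma 2.7 applies. Otherwise $\varepsilon=1/\kappa$ and Lemma 2.9 applies. Since training error is nonnegative, either lemma gives the bound in expectation. ∎

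**Lemma 2.2** *Let $w$ be the output of Algorithm 1 with center $c$, and let $\tilde w$ solve Eq. 4 exactly with center $\tilde c$. Then*

$$\|w-\tilde w\|^2\le\|c-\tilde c\|^2+\frac{16G^2}{\sigma^2K}.$$

**Proof** Let $P$ and $\tilde P$ be the two objectives. Algorithm 1 is subgradient descent on $P$ with steps $2/(\sigma(k+1))$, and its subgradients $g_k-u$ have norm at most $2G$. By strong convexity,

$$P(x_k)-P(\tilde w)\le\frac{\sigma(k-1)}4\|x_k-\tilde w\|^2-\frac{\sigma(k+1)}4\|x_{k+1}-\tilde w\|^2+\frac{4G^2}{\sigma(k+1)}.$$

Averaging with weights $k/A_K$ gives, for the corresponding average $\bar x$,

$$P(\bar x)-P(\tilde w)+\frac\sigma2\|w-\tilde w\|^2\le\frac{8G^2}{\sigma K}.$$

The difference $P-\tilde P$ is affine with gradient $\sigma(\tilde c-c)$, and $\tilde w$ minimizes $\tilde P$. Hence

$$P(\bar x)-P(\tilde w)\ge\frac\sigma2\|\bar x-\tilde w\|^2+\sigma\langle\tilde c-c,\bar x-\tilde w\rangle\ge-\frac\sigma2\|c-\tilde c\|^2.$$

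Combining the last two displays proves the lemma. ∎

Errors thus accumulate in squared norm, as in the stability analysis of [9]. Our treatment of the exact run follows the approach of [10].

**Lemma 2.3** *Let $\tilde w^t$ and $\tilde w$ be the iterates and the output of the exact run of Algorithm 2, and let $f_t=h_t+\frac\Lambda2\|\cdot-c\|^2$.*

*(a) $\|\bar w-\tilde w\|\le16G/(\Lambda\sqrt{qK})$, and both points lie within $G/\Lambda$ of $c$.*

*(b) $\sum_t t\,(f_t(\tilde w^t)-f_t(y))\le0$ for every $y$.*

*(c) Replace each $h_t$ by a convex function that differs from it by a $\beta_t$-Lipschitz function, and let $\beta=\sum_t\beta_t$. Then $\tilde w^t$ moves by at most $2\beta/(\Lambda(t+1))$. The average of these bounds with weights $t/A_q$ is at most $4\beta/(\Lambda q)$.*

**Proof** Step $t$ has $\sigma=\Lambda A_t/t$, and its center depends on the previous iterate with coefficient $A_{t-1}/A_t$.

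(a) By Lemma 2.2, $A_t^2\|w^t-\tilde w^t\|^2$ grows by at most $16G^2t^2/(\Lambda^2K)$ in step $t$. Thus $\|w^t-\tilde w^t\|\le8G/(\Lambda\sqrt{tK})$, and averaging gives the first claim. In either run, $\Lambda(c-w^t)$ is a convex combination of subgradients, which gives the second.

(b) The point $\tilde w^t$ minimizes the $\Lambda A_t$-strongly convex function $tf_t(w)+\frac{\Lambda A_{t-1}}2\|w-\tilde w^{t-1}\|^2$. Therefore

$$t\,(f_t(\tilde w^t)-f_t(y))\le\tfrac{\Lambda A_{t-1}}2\|y-\tilde w^{t-1}\|^2-\tfrac{\Lambda A_t}2\|y-\tilde w^t\|^2,$$

which telescopes.

(c) The solution of Eq. 4 is $1$-Lipschitz in the center, and it moves by at most $\beta_t/\sigma$ when $h_t$ is replaced. So $A_t$ times the displacement grows by at most $t\beta_t/\Lambda$ in step $t$. It is therefore at most $t\beta/\Lambda$. ∎

**Lemma 2.4** *Let $y$ be bounded and determined by $Z_1,\dots,Z_{p_j}$ and the replay indices of the phases before $j$. Then*

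$$\mathbb EF_n(\tilde w_j)\le\mathbb E\Big[F_n(y)+\frac{\Lambda_j-\lambda}2\|y-\bar w_{j-1}\|^2\Big]+\frac{24G^2}{\Lambda_j}\Big(\frac1{q_j}+\frac{\phi_j^2}{\max(m_j,1)}\Big).$$

**Proof** Condition on the stated variables and drop the subscript $j$. The fresh examples and the replay indices of this phase remain independent. We use the usual resampling identity [11]: if $w'$ is obtained from $w$ by replacing an input $Z$ with an independent copy $Z'$, then $\mathbb E\,\ell(w;Z')=\mathbb E\,\ell(w';Z)$.

Let $\bar f(w)=\mathbb Ef_t(w)$, which is the same function for all $t$. The fresh term of $h_t$ is $G$-Lipschitz, and resampling its example has $\beta\le2G$ in Lemma 2.3(c). The replay term is $\phi G$-Lipschitz, and resampling its index has $\beta\le2G\phi q/m$. Apply the identity to each term separately. Then Lemma 2.3(b), and Jensen's inequality for the single function $\bar f$, give

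$$\mathbb E\bar f(\tilde w)-\min\bar f\le\frac{8G^2}\Lambda\Big(\frac1q+\frac{\phi^2}m\Big), \tag{7}$$

where the last term is absent if $m=0$.

Let $\Phi(w)$ be the conditional mean of $F_n(w)$, and let $\Phi^+(w)=\Phi(w)+\frac{\Lambda-\lambda}2\|w-\bar w_{j-1}\|^2$. If $m>0$, then $\Phi^+-\bar f$ is constant. If $m=0$, it is $\phi G$-Lipschitz. With $w^*=\arg\min\bar f$, every $w$ satisfies

$$\phi G\|w-w^*\|\le\frac{\phi^2G^2}{2\Lambda}+\bar f(w)-\min\bar f.$$

Using this at $\tilde w$ and at the minimizer of $\Phi^+$ gives $\Phi^+(\tilde w)-\min\Phi^+\le2(\bar f(\tilde w)-\min\bar f)+\phi^2G^2/\Lambda$. In both cases Eq. 7 yields

$$\mathbb E\Phi(\tilde w)\le\Phi^+(y)+\frac{16G^2}\Lambda\Big(\frac1q+\frac{\phi^2}{\max(m,1)}\Big).$$

Finally, only the $q$ fresh examples contribute to $\mathbb E[F_n(\tilde w)-\Phi(\tilde w)]$. By resampling, each contributes at most $8G^2/(\Lambda qn)$. Since $q\le n$, the lemma follows. ∎

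**Lemma 2.5** ([11]) *For every $p\ge1$, $\ \mathbb E\min F_p\ge F^*-2G^2/(\lambda p)$.*

**Proof** Resampling one example changes $F_p$ by a $2G/p$-Lipschitz function, so it moves the minimizer $w$ by at most $2G/(\lambda p)$. Hence $F^*\le\mathbb EF(w)\le\mathbb EF_p(w)+2G^2/(\lambda p)$. ∎

The remaining lemmas prove the lower bound, with $\lambda=1$. Several ingredients have precedents. Random embeddings and norm "walls" are used in [12, 13]. Losses that read the sample from the iterate, and gradients carrying orthogonal components that only averaging removes, are used in [5, 14]. The construction below makes these effects work against arbitrary adaptive queries and stored examples.

A *template* consists of a finite-dimensional Euclidean space $V$, finitely many equally likely example types, and a finite set $\mathcal P$ of *hidden* labels. Each hidden label belongs to some of the types, and has a loss and a vector $\hat v\in V$ with $\|\hat v\|\le2$. Its *template score* at $x\in V$ is $\langle x,\hat v\rangle+\Delta$.

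A linear map $U:V\to\mathbb R^d$ turns a template into an instance by setting $v=U\hat v$. Every type also receives two kinds of *public* labels, all of zero loss:

- There are $Q$ labels with $v=0$, including the true label.
- There are *wall* labels with $v=\zeta\nu$, where $\zeta\le1$ and $\nu$ ranges over a fixed net of at most $5^d$ unit vectors. The best wall score lies between $\zeta\|w\|/2$ and $\zeta\|w\|$.

Every label is repeated $L$ times, with copies adjacent in the tie-breaking order, and we identify the copies. A $K$-best call then reveals no more than a max call. A Gibbs call with $K$ draws is $K$ single calls. So we may assume that each call returns one label.

**Lemma 2.6** *Fix a template, $\zeta$, a tolerance $\xi\in(0,1)$, and $x^\circ\in V$ with $\|x^\circ\|\le1$. There are $d$ and $\log Q$, polynomial in $L$, $\log|\mathcal P|$ and $1/\xi$, such that for every learner some $U$ has the following properties.*

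*(a) All label vectors have norm at most $3$. The point $w^\circ=Ux^\circ$ satisfies $\|w^\circ\|^2\le2\|x^\circ\|^2$. Every hidden label's score at $w^\circ$ is within $\xi$ of its template score at $x^\circ$.*

*Moreover, with probability at least $0.7$, both (b) and (c) hold throughout the run.*

*(b) For every $w$ that is queried or output, there is an $x$ in the span of the vectors $\hat v$ of the hidden labels returned earlier, with $\|x\|\le2\|w\|$. Every hidden label's score at $w$ is within $\xi\|w\|$ of its template score at $x$.*

*(c) Every hidden label of zero loss returned at $w$ has score at least $\ell(w;Z)-\xi\|w\|$.*

**Proof** Give $U$ independent $N(0,1/d)$ entries. By the Johnson–Lindenstrauss lemma, (a) holds with probability at least $0.9$ once $d$ is a large multiple of $\xi^{-2}\log(|\mathcal P|+1)$.

For (b), fix the example types and the learner's random bits. Given that an answer is public, its distribution depends on the query but not on $U$. We also fix the random bits that choose among public labels.

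Now fix a sequence of at most $L$ answers, each a hidden label or the word "public", and feed it to the learner. Define the learner arbitrarily on impossible sequences. Let $\Pi$ project $V$ onto the span of the vectors $\hat v$ in the sequence. The next query or output $w$ is a function of $U\Pi$, which is independent of $U(I-\Pi)$. Take $x=\Pi U^\top w$.

The standard Gaussian bound $\Pr[\|U\Pi\|>1+\sqrt{L/d}+t]\le e^{-dt^2/2}$ [15] shows that, for $d\ge4L$, $\|x\|\le2\|w\|$ except with probability $e^{-d/8}$. For a hidden label, the difference between the two scores is $\langle w,U(I-\Pi)\hat v\rangle$. Given $U\Pi$, this is centered Gaussian with variance at most $4\|w\|^2/d$. It exceeds $\xi\|w\|$ in absolute value with probability at most $2e^{-d\xi^2/8}$.

There are at most $(|\mathcal P|+1)^{L+1}$ sequences. A union bound gives (b) with probability at least $0.9$ once $d$ is a large multiple of $\xi^{-2}L\log(|\mathcal P|+1)$.

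Property (c) is automatic for max calls. In a Gibbs call under (a), one copy of a violating label has probability at most

$$\min\{e^{3\theta\|w\|}/Q,\ e^{-\theta\xi\|w\|}\}\le Q^{-\xi/4}.$$

Choose $Q$ so that $L^2|\mathcal P|\,Q^{-\xi/4}\le0.1$. All three properties then hold with probability at least $0.7$, and averaging over $U$ gives the required map. ∎

**Lemma 2.7** *For every $(L,M)$-learner there is an instance on which its training error is at least $1/(8(L+1))$ with probability at least $0.7$.*

**Proof** This is the classical construction of [16]. Use one type and $L+1$ hidden labels with orthonormal vectors $-z_i$, each of loss $\Delta_0=1/(2(L+1))$. Apply Lemma 2.6 with $\zeta=0$, $\xi=\Delta_0/8$ and $x^\circ=\Delta_0\sum_iz_i$. Then $F_n(w^\circ)\le\Delta_0/2+\xi$.

Some hidden label is never returned, so (b) gives $F_n(\hat w)\ge\Delta_0-\xi$ if $\|\hat w\|\le1$. Otherwise $F_n(\hat w)\ge1/2$. ∎

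We now define the main template, assuming $\kappa\le n$ and $\kappa\le10^{-10}L$. Then $M=\kappa^4/(n^2L)\le10^{-10}\kappa$. Let $k$ be the largest multiple of $2M$ not exceeding $10^{-9}\kappa$, so that $k\ge10^{-9}\kappa/2$. Set

$$\delta^2=\frac{k}{n\sqrt{8LM}}=\frac{k}{\sqrt8\,\kappa^2},\qquad \tau=1000\sqrt k\,\delta,\qquad \Delta_0=\frac{\delta^2}{100},\qquad \zeta=\frac\delta{50},$$

$$\rho=\frac{\Delta_0}{100},\qquad \rho_0=\frac{\rho}{8000L\sqrt M},\qquad \xi=\frac{\rho_0}{4n\sqrt k}.$$

Note that $\delta,\tau\le1$ and $\Delta_0=\Theta(1/\kappa)$.

There are $10n^2$ types. A *key* is a list of $2M$ disjoint sets of types, called *groups*, each of size $k/(2M)$. The space $V$ has an orthonormal basis consisting of $a$, $b$, one vector $z_i$ for each type, and vectors $e_{Y,1},\dots,e_{Y,2M}$ for each relay label $Y$ defined below. There are three kinds of hidden labels.

- **Source label.** Type $i$ has one, with $\hat v=-\delta a-\tau z_i$ and loss $\Delta_0$.
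- **Relay labels.** These belong to every type and have zero loss. Each relay label $Y$ has a key and a small *probe* $\pi_Y$, and
$$\hat v_Y=\delta(a-b)-\frac1{\sqrt{2M}}\sum_{l=1}^{2M}e_{Y,l}+\pi_Y.$$
For each key there are $L+1$ distinct *roots* (depth $0$) with probe $\rho_0k^{-1/2}\sum_iz_i$, summed over the types in the key. For each relay label $Y'$ of depth less than $L$, each $l$ and each sign, there are $L+1$ distinct *children*. They have the key of $Y'$ and probe $\pm\rho\,e_{Y',l}$.
- **Penalty labels.** Type $i$ has one for each nonempty set $B$ of at most $L$ pairs $(Y,l)$ such that $i$ lies in group $l$ of the key of $Y$. It has zero loss and $\hat v=|B|^{-1/2}\sum_{(Y,l)\in B}e_{Y,l}$.

Since $L,M\le n^2$, both $\log|\mathcal P|$ and $1/\xi$ are polynomial in $n$.

The idea is that a good solution needs both $a$ and $b$. The wall hides $b$ until a query has averaged over $k$ examples. From then on, $b$ arrives mixed with directions that those examples penalize. Held examples can cancel at most half of these directions, and the rest can only be averaged away.

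Apply Lemma 2.6 with $x^\circ=\frac\delta{100}(a+b)$. The $n$ types in the sample are distinct with probability at least $0.95$. Call a run *regular* if they are distinct and (b) and (c) hold. This has probability greater than $1/2$. A label is *seen* once it has been returned.

**Lemma 2.8** *In a regular run, the key of every returned relay label consists of types that have already arrived, and its parent, if any, was seen earlier. Every returned penalty label involves only relay labels seen earlier.*

**Proof** We use induction on the calls. We first record what the statement implies for any $x$ in the span of the vectors returned so far. Write $x_a,x_b,x_i,x_{Y,l}$ for its coordinates. Then $x_i=0$ if type $i$ has not arrived, and $x_{Y,l}=0$ if $Y$ is unseen. We can write

$$x=\sum_i\alpha_i(\delta a+\tau z_i)-\sum_{Y\text{ seen}}\gamma_Y\hat v_Y+(\text{penalty vectors}),\qquad \Gamma=\sum_Y|\gamma_Y|,$$

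so that

$$x_b=\delta\sum_Y\gamma_Y,\qquad x_a-x_b=\delta\sum_i\alpha_i-2\delta\sum_Y\gamma_Y. \tag{8}$$

When a relay label $Y$ is first returned, at most $M$ examples are held. So at least $M$ of its groups consist entirely of discarded examples. Fix $M$ such groups and call their pairs $(Y,l)$ *closed*.

No returned penalty label contains a closed pair. Before $Y$ is seen this follows from the induction hypothesis, and afterwards the relevant types cannot be called. Each probe touches at most one coordinate $(Y,l)$, so

$$\sum_{(Y,l)\text{ closed}}\Big|x_{Y,l}-\frac{\gamma_Y}{\sqrt{2M}}\Big|\le\rho\,\Gamma. \tag{9}$$

Hence $\sum_{\text{closed}}|x_{Y,l}|\ge\sqrt M\,\Gamma/2$. There are at most $LM$ closed pairs, so

$$\Gamma\le2L\sqrt M\max_{\text{closed}}|x_{Y,l}|,\qquad \Gamma\le2\sqrt L\,\|x\|. \tag{10}$$

Now suppose that the next call, at $w$, returns a relay or penalty label. Then $w\ne0$ by (c), because $\ell(0;Z)=\Delta_0$. Scores of zero-loss labels are homogeneous in $w$, so we may normalize $\|w\|=1$. Take $x$ from (b), with $\|x\|\le2$.

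Comparison with the wall shows that the returned label has template score at least $\delta/100-2\xi$. Also, no relay or penalty label of this example has a template score larger by more than $3\xi$.

*Suppose it is a penalty label.* If $B$ contains a pair with $Y$ unseen, that pair contributes zero, so $|B|\ge2$. Deleting the pair multiplies the template score by at least $1+1/(2L)$. The gain is at least $\delta/(400L)>3\xi$, a contradiction.

*Suppose it is a relay label.* If it has been seen, there is nothing to prove. Every unseen relay label has template score $\delta(x_a-x_b)+\langle x,\pi_Y\rangle$. So the returned label's probe value $\langle x,\pi_Y\rangle$ is within $3\xi$ of the best among unseen labels. Probe values are at most $2\rho$, which gives $x_a-x_b\ge0.009$. Roots have probe value at most $2\rho_0$, and children of unseen labels have probe value $0$. There are two cases.

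If $\Gamma\ge10^{-3}$, Eq. 10 gives a closed pair with $|x_{Y,l}|\ge1/(2000L\sqrt M)$. The label $Y$ has depth less than $L$, and one of its $L+1$ children with this $l$ and the appropriate sign is unseen. That child has probe value at least $4\rho_0>2\rho_0+3\xi$. The returned label must therefore be a child of a seen label, whose key it inherits.

If $\Gamma<10^{-3}$, Eq. 8 gives $\delta\sum_i\alpha_i\ge0.007$. Therefore

$$\sum_ix_i\ge\tau\sum_i\alpha_i-\rho_0\sqrt k\,\Gamma\ge3\sqrt k.$$

The $k$ largest $x_i$ sum to at most $2\sqrt k$, and at most $n$ of the $x_i$ are nonzero. So at least $k$ types that have arrived satisfy $x_i\ge1/n$.

Consider a root whose key contains a type that has not arrived. Swapping that type for one of these $k$ gives an unseen root whose probe value is larger by at least $\rho_0/(n\sqrt k)=4\xi$. A child of an unseen label is beaten by at least as much by an unseen root on these $k$ types. Neither can be returned, which completes the induction. ∎

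**Lemma 2.9** *In a regular run, $F_n(\hat w)-\min F_n\ge\Delta_0/5=\Omega(1/\kappa)$.*

**Proof** Every template score vanishes at $x^\circ$, and $\|w^\circ\|\le\delta/50$. Hence

$$\min F_n\le\tfrac12\|w^\circ\|^2+\max\{\xi,\ \zeta\|w^\circ\|\}\le0.06\,\Delta_0. \tag{11}$$

If $\|\hat w\|>1$, then $F_n(\hat w)\ge1/2$ and we are done. Otherwise take $x$ from Lemma 2.6(b). Eqs. 8–10 apply to it.

For a training example of type $i$, let $B_i$ be the set of closed pairs whose group contains $i$. The groups of a key are disjoint, so $|B_i|\le L$. The example's loss at $\hat w$ is at least each of

$$\Delta_0-\delta x_a-\tau x_i-\xi,\qquad \delta(x_a-x_b)-2\rho_0-\xi,\qquad \frac1{\sqrt L}\sum_{(Y,l)\in B_i}x_{Y,l}-\xi.$$

These come from the source label, an unseen root and the penalty label $B_i$. The third bound is trivial when its sum is not positive.

Each closed pair belongs to $B_i$ for exactly $k/(2M)$ training examples. By Eq. 9,

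$$\frac1n\sum_i\frac1{\sqrt L}\sum_{B_i}x_{Y,l}\ \ge\ \frac{k}{2Mn\sqrt L}\Big(\sqrt{\tfrac M2}\sum_Y\gamma_Y-\rho\,\Gamma\Big)\ \ge\ \delta x_b-2\rho.$$

The last step uses the definition of $\delta$, Eq. 8, $k\le n$, and the bound $\Gamma\le4\sqrt L$ from Eq. 10.

Add the three bounds and average over the examples. The terms in $x_a$ and $x_b$ cancel. Since $\frac1n\sum_ix_i\le2\|\hat w\|/\sqrt n$,

$$F_n(\hat w)\ge\frac{\|\hat w\|^2}2+\frac13\Big(\Delta_0-7\rho-\frac{2\tau\|\hat w\|}{\sqrt n}\Big)\ge0.31\,\Delta_0-\frac{2\tau^2}{9n}.$$

Finally, $\tau^2=10^8k\Delta_0$ and $k\le10^{-9}n$, so the last term is at most $0.03\,\Delta_0$. Subtracting Eq. 11 completes the proof. ∎
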